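\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand\Thm[1]{Thm.~\ref{#1}}
\newcommand\Lem[1]{Lem.~\ref{#1}}
\newcommand\Cor[1]{Cor.~\ref{#1}}
\newcommand\Sec[1]{\S\ref{#1}}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\A{\mathbb A}
\newcommand\XX{\mathcal X}
\newcommand\WW{\mathcal W}
\newcommand\eps{\varepsilon}
\newcommand\EDP{$\eps$-\textit{DP}}
\newcommand\Loss{\textsf{\small\$}}
\newcommand\Gain{\Gamma}
\newcommand\E{\mathrm E}
\newcommand\dd{\,\mathrm d}
\newcommand\vol{\operatorname{vol}}
\newcommand\opt{\operatorname{opt}}

\begin{document}

\title{Up to symmetry, the Laplace Mechanism is universally optimal in every dimension for supermodular losses}
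\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially private mechanism is \emph{universally optimal} if no equally private mechanism serves a Bayesian observer better, whatever her prior. For monotone losses, the Geometric mechanism has this property for one count [Ghosh et al.\ \cite{GRS}] and the Laplace mechanism has it for one real number [Fernandes et al.\ \cite{FMM}]. For histograms no mechanism has it, and the Bayesian status of the Laplace mechanism on $\R^n$ was left open.

We prove an exact optimality theorem in every dimension. For the $\ell_1$ metric, every boundedly supported prior and every \emph{supermodular} loss, no \EDP\ mechanism beats the \EDP\ Laplace mechanism on average over the translations and reflections of the prior. Supermodular losses include Bayes risk, Shannon, Arimoto and guessing entropy, and the miss probability of a region of given volume. For these losses the Laplace mechanism is thus universally optimal among symmetric mechanisms, and has the least worst-case regret among all mechanisms. The same holds for the Geometric mechanism on histograms. Supermodularity is necessary if optimality is to hold for all arrangements of the secrets, and the theorem fails for squared error. For every other norm we prove optimality among radially non-increasing noise distributions.

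The main tool is an inequality between the corners and the diagonals of a square, valued in the lattice of channel columns. It is summed over a grid, iterated over the coordinates and carried to $\R^n$ by pixelation.
\end{abstract}

\section{Introduction}
\subsection{Optimality on the line, and the step to $n$ dimensions}

A curator who publishes a private statistic must choose the noise without knowing who will use the result. Each user, or \emph{observer}, has her own prior and loss function, and interprets the published value in the way that suits her best. Ghosh et al.\ \cite{GRS} discovered that for a single count there is no conflict: the Geometric mechanism is best for all observers with monotone losses at once. Fernandes, McIver and Morgan \cite{FMM} obtained the corresponding result for the Laplace mechanism on a real interval. They point to the linear order of the inputs as an important ingredient, and leave the Bayesian case of $\R^n$ for future work.

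Most releases are vectors, and the standard treatment is to add independent Laplace or Geometric noise to each coordinate \cite{DMNS}. Brenner and Nissim \cite{BN} showed that for histograms neither this nor any other mechanism is universally optimal, and asked for a weaker notion that could be achieved. In dimension $n{>}1$ the exact optimality results we know of either involve no prior or apply to special priors only (\Sec{s-related}).

It is easy to beat the Laplace mechanism for one observer, by spending the privacy budget on the direction she cares about. But this requires knowing \emph{where} her prior lies and \emph{which way} it points. We show that, for a large class of losses, no other knowledge helps. A designer may be told the loss function and the whole shape of the prior, with all its correlations. If he is not told its position and the signs of its coordinates, he cannot improve on independent Laplace noise (\Thm{t-main}). There is no approximation factor and no increase in $\eps$.

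For those losses this also identifies the best \emph{approximately} universal mechanism. Whether the shortfall from each observer's own optimum is measured additively, multiplicatively or against a smaller privacy budget, the Laplace mechanism minimises its worst case (\Cor{c-regret}).

\textsc{In summary}: on the line the Laplace mechanism is optimal for each prior separately, and in higher dimensions no mechanism is. \textbf{We show that for supermodular losses the Laplace mechanism is optimal for every prior in every dimension, once priors that differ only by a translation or reflection are treated alike.}

\section{Privacy, observers and optimality\\ in $n$ dimensions}

\subsection{Differential privacy for vectors and histograms}\label{s-dp}
Let $\A$ be $\Z$ or $\R$. Integrals over $\A^n$ are taken with counting or Lebesgue measure respectively. Until \Sec{s-norms}, $\|\cdot\|$ is the $\ell_1$ norm.

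A mechanism $K$ assigns a probability measure $K(x)$ on some output space to each $x$ in a subset of $\A^n$. Following \cite{CABP,FMM}, it is \EDP\ when
\begin{equation}\label{e-dp}
 K(x)(Y)\;\le\; e^{\eps\|x-x'\|}\,K(x')(Y)
\end{equation}
for all inputs $x,x'$ and measurable sets $Y$. We fix $\eps{>}0$ throughout.

A database whose rows have $n$ possible values is a point of $\mathbb N^n$, its histogram, and inserting or deleting a row moves it by distance $1$. So on $\mathbb N^n$ condition \eqref{e-dp} is ordinary differential privacy, with no restriction on the query.

An \EDP\ mechanism has densities $k(x,y)$ with respect to a measure $\mu$ on outputs such that, for \emph{every} $y$,
\begin{equation}\label{e-dens}
 k(x,y)\;\le\; e^{\eps\|x-x'\|}\,k(x',y)\,.
\end{equation}
Indeed, take $\mu=K(x_0)$ for any $x_0$ and choose densities for a countable dense set of inputs. Set them all to $0$ on the null set where \eqref{e-dens} fails, and extend in $x$ by continuity.

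\subsection{The Laplace and Geometric mechanisms}
The mechanism $L$ adds to its input a noise vector with density
\[
 L(z)=\kappa^n e^{-\eps\|z\|},\qquad
 \kappa=\begin{cases}\eps/2&\text{if }\A=\R,\\[2pt]
 \frac{1-e^{-\eps}}{1+e^{-\eps}}&\text{if }\A=\Z.\end{cases}
\]
It is the Laplace mechanism on $\R^n$ and the Geometric mechanism on $\Z^n$, and it is \EDP.

\subsection{Observers and their expected loss}
An \emph{observer} $O=(\XX,\pi,\ell)$ consists of a compact set $\XX\subseteq\A^n$, a prior probability measure $\pi$ on $\XX$, and a bounded loss function $\ell(w,x)$, measurable in $x$, where $w$ ranges over a set $\WW$ of actions. For a bounded measurable $h\ge0$ on $\XX$ put
\[
 U(h)\;:=\;\inf_{w\in\WW}\int\ell(w,x)\,h(x)\dd\pi(x)\,.
\]
After each output she takes the action that is best for her posterior, so her expected loss is
\[
 \Loss(O,K)\;:=\;\int U\big(k(\cdot,y)\big)\dd\mu(y)\,.
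\]
This is the loss after remapping used in \cite{GRS,FMM}. The integrand is measurable because $U$ is Lipschitz for the supremum norm.

\subsection{A tailored mechanism can beat the Laplace}\label{s-tailor}
Take $\R^2$ with $\eps{=}1$, and an observer who must decide between the equally likely inputs $(0,0)$ and $(d,d)$. Write $\bar Z_1,\bar Z_2$ for the two noise coordinates clamped to $[0,d]$. Under $L$ she errs with probability
\[
 \Pr(\bar Z_1{+}\bar Z_2>d)+\tfrac12\Pr(\bar Z_1{+}\bar Z_2=d)
 =\tfrac12\big(1+\tfrac d2\big)e^{-d}.
\]
The mechanism that adds one Laplace variable to the \emph{sum} of the coordinates is equally private, and her error under it is only $\frac12e^{-d}$. But it tells nothing to her mirror image, who must decide between $(0,0)$ and $(d,-d)$.

\subsection{Our result: optimality up to placement}
\begin{definition}[placement]
A \emph{placement} is a map $\gamma(x)=t+\sigma x$, where $t\in\A^n$ and $\sigma\in\{-1,1\}^n$ acts coordinatewise. The observer $\gamma O$ is $O$ with each secret $x$ moved to $\gamma(x)$, keeping its prior weight and its losses. Thus $\Loss(\gamma O,K)=\Loss(O,K\circ\gamma)$.

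A mechanism on $\A^n$ is \emph{symmetric} if $\Loss(\gamma O,K)$ is independent of $\gamma$ for every $O$.
\end{definition}

A mechanism is symmetric whenever moving its input by a placement merely relabels its outputs. An example is the addition of any noise whose density is even in each coordinate, however dependent those coordinates are. In particular $L$ is symmetric.

\Thm{t-main} says that \Sec{s-tailor} is typical: what a mechanism gains over $L$ at some placements of a supermodular observer, it gives back at others.

\section{An outline of the proof}
\begin{enumerate}[(a)]
\item (\Sec{s-columns}) The columns of \EDP\ channels are closed under pointwise maximum and minimum. A supermodular observer gives a monotone, homogeneous and submodular \emph{gain} $V$ on this lattice.
\item (\Lem{l-square}) If neighbouring corners of a square carry columns within a fixed ratio of each other, the gains of the maxima over its two diagonals are bounded by the gains at its corners.
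\item (\Lem{l-line}; \Lem{l-merge}) Summing over a grid bounds the gain obtained by \emph{merging} two coordinates, that is by taking maxima along diagonals of a random slope $\pm1$. The constant in the bound is exactly the normalising factor of the Geometric distribution. We apply it $n$ times.
\item (\Thm{t-noise}) Any private noise $f$ is recovered by merging the product of two factors: $f$ evaluated at a point unrelated to the secret, and the Geometric kernel. The first factor is a scalar, so only the gain of the Geometric remains. Pixelation gives the same result for the Laplace.
\item (\Sec{s-proof}) Each column of an arbitrary mechanism is then treated as an unnormalised noise density.
\end{enumerate}
In \Sec{s-converse} we prove a converse, and in \Sec{s-norms} we turn to other norms.

\section{Columns; supermodular losses; gains}\label{s-columns}

\subsection{The lattice of columns}
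A function $h\ge0$ on a subset of $\A^n$ is a \emph{column} if $h(x)\le e^{\eps\|x-x'\|}h(x')$ for all $x,x'$. By \eqref{e-dens} each $k(\cdot,y)$ is one. Columns are closed under non-negative scaling, pointwise minimum $\wedge$, pointwise maximum $\vee$ and bounded suprema. On the compact set $\XX$ they satisfy
\begin{equation}\label{e-ratio}
 \sup h\le C\inf h,\qquad\text{where } C:=e^{\eps\operatorname{diam}\XX}.
\end{equation}

\subsection{Supermodular observers}\label{s-examples}
\begin{definition}[supermodular]
An observer is \emph{supermodular} if for all columns $h,h'$ on $\XX$
\[
 U(h\vee h')+U(h\wedge h')\;\ge\;U(h)+U(h')\,.
\]
\end{definition}

This is the condition Am\'erico et al.\ \cite{AMK} introduced for entropies of finite channels, and the finite entropy examples below appear in their work. It makes no reference to an order on the secrets.

Call a functional \emph{modular} if it satisfies the condition with equality. If $m$ is modular and non-decreasing and $\phi$ is convex, then $\phi\circ m$ is supermodular. This is because $m(h)$ and $m(h')$ lie between $m(h\wedge h')$ and $m(h\vee h')$ and have the same sum. That observation proves the first three examples, for all the priors mentioned.

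\subsubsection{Lists, regions and guessing}
Let $\pi$ have density $p$ with respect to $\nu$, which is Lebesgue measure or counting measure on a finite $\XX$. The observer names a set $w$ with $\nu(w)\le v$, where $v$ is an integer in the counting case. She pays a bounded penalty $c(x)\ge0$ if $x\notin w$. Her best choice is a set on which $cph$ is largest, so
\[
 U(h)=\int cph\dd\nu-\int_0^\infty\!\min\big(v,\;\nu\{cph>\lambda\}\big)\dd\lambda\,.
\]
Each $h\mapsto\nu\{cph>\lambda\}$ is modular and non-decreasing, so $U$ is supermodular. With $c{=}1$ and Lebesgue measure the loss is the probability that the best region of volume $v$ misses the secret. With counting measure, $v{=}1$ gives Bayes risk, and the sum over $v\ge0$ gives the expected number of guesses.

\subsubsection{Shannon entropy}
For any $\pi$, let $w$ range over the probability densities with respect to $\pi$ that take values in $[1/C,C]$, and let $\ell(w,x)=-\ln w(x)$. By \eqref{e-ratio} the posterior is an available action, so
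\[
 U(h)=m(h)\ln m(h)-\int h\ln h\dd\pi,\quad m(h):=\int h\dd\pi .
\]
The last term of $U$ is modular. The expected loss is minus the mutual information between input and output.

\subsubsection{Arimoto entropies}
Let $\XX$ be finite and $\pi$ have full support. Any smooth, concave, positively homogeneous function on $(0,\infty)^\XX$ is, on columns, the $U$ of a bounded loss: take as actions its tangent planes at the non-zero columns. Apply this to $\pm(\sum_x(\pi_xh(x))^q)^{1/q}$, with sign $-$ for $q{>}1$ and $+$ for $0{<}q{<}1$. Both are supermodular, and Arimoto's conditional entropy of order $q$ is an increasing function of the expected loss.

\subsubsection{Any decision between two secrets}
Suppose $\XX$ has two points. For comparable $h,h'$ there is nothing to prove. Otherwise $h\vee h'=ah+bh'$ and $h\wedge h'=(1{-}a)h+(1{-}b)h'$ for some $a,b\in[0,1]$. Since $U$ is superadditive and homogeneous, every loss is supermodular.

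\subsection{From losses to gains}
Put $B:=\sup\ell$ and
\[
 V(h):=B\!\int h\dd\pi-U(h)=\sup_w\int(B-\ell(w,x))h(x)\dd\pi(x).
\]
For a supermodular observer, $V$ is a non-negative functional on columns that is
\begin{itemize}
\item \emph{monotone}: $V(h)\le V(h')$ if $h\le h'$;
\item \emph{homogeneous}: $V(\lambda h)=\lambda V(h)$ for $\lambda\ge0$;
\item \emph{submodular}: $V(h\vee h')+V(h\wedge h')\le V(h)+V(h')$.
\end{itemize}
We call any such functional a \emph{gain}. It satisfies $V(h)\le V(1)\sup h$. The observer's expected gain is
\[
 \Gain(O,K):=\int V\big(k(\cdot,y)\big)\dd\mu(y)=B-\Loss(O,K)\,.
\]

We can now state the \textbf{main result}. Write $Q_T$ for the cube $[-T,T]^n\cap\A^n$.

\begin{theorem}[$L$ is optimal up to placement]\label{t-main}
Let $n\ge1$, and let $O$ be a supermodular observer with $\XX\subseteq Q_D$ for an integer $D$.
\begin{enumerate}[(i)]
\item Let $T\ge1$ be an integer and $K$ any \EDP\ mechanism on $Q_{T+D}$. If $\gamma$ has independent uniformly random $t\in Q_T$ and $\sigma\in\{-1,1\}^n$, then
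\[
 \E_\gamma\,\Gain(\gamma O,K)\;\le\;\Big(1+\frac{D+1/\eps}{T}\Big)^{\!n}\,\Gain(O,L)\,.
\]
\item For any \EDP\ mechanism $K$ on $\A^n$ or on its non-negative orthant,
\[
 \sup_\gamma\,\Loss(\gamma O,K)\;\ge\;\Loss(O,L)\,,
\]
where $\gamma$ ranges over the placements taking $\XX$ into the domain of $K$.
\item For any symmetric \EDP\ mechanism $K$ we have $\Loss(O,L)\le\Loss(O,K)$.
\end{enumerate}
\end{theorem}

The factor in (i) accounts for the boundary of the cube and tends to $1$ as $T$ grows.

\section{Merging coordinates on a grid}
In this section $V$ is a gain, all columns are on $\XX$, and $0<\alpha<1$.

\subsection{One square}
\begin{lemma}\label{l-square}
Let $g_{00},g_{01},g_{10},g_{11}$ be columns with $\alpha g_u\le g_v$ whenever $u,v$ differ in one position. Then
\[
 V(g_{00}\vee g_{11})+V(g_{01}\vee g_{10})\;\le\;\frac1{1+\alpha}\sum_uV(g_u)\,.
\]
\end{lemma}
\begin{IEEEproof}
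Write $P=g_{00}\vee g_{11}$ and $P'=g_{01}\vee g_{10}$. Each corner on one diagonal is adjacent to both corners on the other. Hence $g_{00}\wedge g_{11}\ge\alpha P'$ and $g_{01}\wedge g_{10}\ge\alpha P$. The three properties of a gain now give
\begin{align*}
 V(g_{00})+V(g_{11})&\ge V(P)+\alpha V(P')\,,\\
 V(g_{01})+V(g_{10})&\ge V(P')+\alpha V(P)\,.
\end{align*}
Add the two inequalities.
\end{IEEEproof}

\subsection{One line}
\begin{lemma}\label{l-line}
Let $(h_j)_{j\in\Z}$ be columns with $\sum_j\sup h_j<\infty$. Then
\[
 V\Big(\bigvee_jh_j\Big)\;\le\;\sum_jV(h_j\vee h_{j+1})-\sum_jV(h_j)\,.
\]
\end{lemma}
\begin{IEEEproof}
Both series converge. Fix $m$ and put $r_j=h_{-m}\vee\dots\vee h_j$ for $j\ge-m$. The maximum of $r_j$ and $h_j\vee h_{j+1}$ is $r_{j+1}$, and their minimum is at least $h_j$. Therefore
\[
 V(r_{j+1})-V(r_j)\;\le\;V(h_j\vee h_{j+1})-V(h_j)\,.
\]
Sum over $-m\le j<m$ and let $m\to\infty$. Then $V(h_{-m})\to0$. Also $h_{-m}\vee\dots\vee h_m=\bigvee_jh_j$ for large $m$, because by \eqref{e-ratio} a non-zero column is bounded away from $0$.
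\end{IEEEproof}

\subsection{The whole grid}
\begin{definition}[array]
An \emph{$\alpha$-array} on $\Z^d$ is a family of columns $g(u)$, for $u\in\Z^d$, such that $\sum_u\sup g(u)<\infty$ and $\alpha g(u)\le g(v)$ whenever $\|u-v\|=1$.
\end{definition}

\begin{lemma}[merging]\label{l-merge}
Let $g$ be an $\alpha$-array on $\Z^n\times\Z^n$. For $\sigma\in\{-1,1\}^n$ and $t\in\Z^n$ put
\[
 g^\sigma(t):=\bigvee_{c\in\Z^n}g(t+\sigma c,\,c)\,.
\]
Then for uniformly random $\sigma$
\[
 \E_\sigma\sum_tV\big(g^\sigma(t)\big)\;\le\;\Big(\frac{1-\alpha}{1+\alpha}\Big)^{\!n}\sum_{a,c}V\big(g(a,c)\big)\,.
\]
\end{lemma}
\begin{IEEEproof}
First let $n{=}1$, and write $S=\sum_{a,c}V(g(a,c))$. Apply \Lem{l-line} to each line $\{(t+\sigma c,c):c\in\Z\}$, and sum over $t$ and both signs $\sigma$. Every grid point lies on exactly two of these lines. The pairs of consecutive points on them are the diagonals of the unit squares, each occurring once. Hence, in the notation of \Lem{l-square},
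\begin{align*}
 \sum_\sigma\sum_tV\big(g^\sigma(t)\big)
 &\le\sum_{\text{squares}}\big(V(P)+V(P')\big)-2S\\
 &\le\frac{4S}{1+\alpha}-2S\;=\;2\,\frac{1-\alpha}{1+\alpha}\,S\,.
\end{align*}
The second step uses \Lem{l-square} and the fact that each point is a corner of four squares.

For general $n$, apply this to the pair $(a_1,c_1)$ for each value of the other coordinates, and sum. For either sign $\sigma_1$ the merged family is an $\alpha$-array on $\Z^{2n-1}$: it is summable, and taking suprema preserves the inequalities between neighbours. So we may go on to merge $(a_2,c_2),\dots,(a_n,c_n)$. The result is $g^\sigma$, and each step contributes one factor $(1{-}\alpha)/(1{+}\alpha)$.
\end{IEEEproof}

\section{Comparing arbitrary noise with\\ the Geometric and the Laplace}

The next theorem is the core of the argument. It assumes no symmetry, unimodality or independence of $f$.

\begin{theorem}\label{t-noise}
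Let $V$ be a gain on a compact $\XX\subseteq\A^n$, and let $f$ be an integrable column on $\A^n$. Then
\[
 \E_\sigma\!\int V\big(f(t+\sigma\,\cdot)\big)\dd t\;\le\;\Big(\int f\Big)\int V\big(L(c-\cdot)\big)\dd c\,.
\]
\end{theorem}

\subsection{The discrete case}
\begin{IEEEproof}[Proof for $\A=\Z$]
Put $\alpha=e^{-\eps}$ and
\[
 g(a,c)(x):=f(a)\,\alpha^{\|c-x\|}\,.
\]
Each $g(a,c)$ is a column in $x$, and $g$ is an $\alpha$-array because $f$ is a summable column. Choosing $c=x$ in the supremum shows that $g^\sigma(t)(x)\ge f(t+\sigma x)$. By homogeneity,
\[
 \Big(\frac{1-\alpha}{1+\alpha}\Big)^{\!n}V\big(g(a,c)\big)=f(a)\,V\big(L(c-\cdot)\big)\,.
\]
The claim follows from monotonicity and \Lem{l-merge}.
\end{IEEEproof}

\subsection{The continuous case, by pixelation}
As in \cite{FMM}, we approach the Laplace through Geometric kernels on ever finer grids. Only the array is pixelated, so the prior and the loss are left as they are.

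\begin{IEEEproof}[Proof for $\A=\R$]
For $\eta>0$ put $\alpha=e^{-\eps\eta}$. If $F$ is a column on $\R^n$, its Riemann sum $\eta^n\sum_{a\in\Z^n}F(\eta a)$ is within a factor $e^{\eps n\eta/2}$ of $\int F$. In particular
\[
 g(a,c)(x):=f(\eta a)\,e^{-\eps\|\eta c-x\|}
\]
is summable, and it is an $\alpha$-array. Given $x$, choose $c\in\Z^n$ with $\|\eta c-x\|\le n\eta/2$. Then
\[
 g^\sigma(t)(x)\ge f(\eta t+\sigma\eta c)\,e^{-\eps n\eta/2}\ge e^{-\eps n\eta}f(\eta t+\sigma x)\,.
\]
So \Lem{l-merge}, multiplied by $\eta^n$, gives
\begin{multline*}
 e^{-\eps n\eta}\;\E_\sigma\;\eta^n\sum_tV\big(f(\eta t+\sigma\,\cdot)\big)
 \;\le\;\Big(\frac{1-\alpha}{\eta(1+\alpha)}\Big)^{\!n}\\
 \times\Big(\eta^n\sum_af(\eta a)\Big)\Big(\eta^n\sum_cV\big(e^{-\eps\|\eta c-\cdot\|}\big)\Big).
\end{multline*}
Because $V$ is monotone and homogeneous, the functions $t\mapsto V(f(t+\sigma\,\cdot))$ and $c\mapsto V(e^{-\eps\|c-\cdot\|})$ are columns on $\R^n$. Hence all three Riemann sums converge to their integrals as $\eta\to0$. Finally $(1{-}\alpha)/(\eta(1{+}\alpha))\to\eps/2$.
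\end{IEEEproof}

\section{Optimality of the Laplace Mechanism\\ in every dimension}\label{s-proof}

\subsection{From noise to arbitrary mechanisms}
\begin{IEEEproof}[Proof of \Thm{t-main}]
For $z\in\A^n$ let $\bar z$ be $z$ clamped coordinatewise to $Q_{T+D}$. For each output $y$ of $K$ define
\[
 f_y(z):=k(\bar z,y)\,e^{-\eps\|z-\bar z\|}\,.
\]
In each coordinate both $\bar z_i$ and $z_i-\bar z_i$ are non-decreasing in $z_i$, so
\[
 \|\bar z-\bar z'\|+\|(z-\bar z)-(z'-\bar z')\|=\|z-z'\|\,.
\]
Thus $f_y$ is an integrable column on $\A^n$. For $t\in Q_T$ and $x\in\XX$ we have $f_y(t+\sigma x)=k(\gamma(x),y)$. Writing $|Q_T|$ for the measure of $Q_T$, we obtain
\begin{align*}
 |Q_T|\;\E_\gamma\,\Gain(\gamma O,K)
 &\le\int\E_\sigma\!\int_{\A^n}V\big(f_y(t+\sigma\,\cdot)\big)\dd t\dd\mu(y)\\
 &\le\Gain(O,L)\iint f_y(z)\dd z\dd\mu(y)\\
 &=\Gain(O,L)\int e^{-\eps\|z-\bar z\|}\dd z\,.
\end{align*}
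The three steps use $V\ge0$, then \Thm{t-noise}, then that each $k(\bar z,\cdot)$ is a probability density.

For $\A=\R$ the last integral is $(2T+2D+2/\eps)^n$, and $|Q_T|=(2T)^n$. For $\A=\Z$ it is $(2T+1+2D+2/(e^\eps{-}1))^n$, and $|Q_T|=(2T{+}1)^n$. In both cases (i) follows.

The domains in (ii) contain a translate of $Q_{T+D}$ for every $T$. Applying (i) there and letting $T\to\infty$ gives $\inf_\gamma\Gain(\gamma O,K)\le\Gain(O,L)$, which is (ii). Part (iii) is a special case of (ii).
\end{IEEEproof}

For instance, let $Z$ be any noise on $\R^n$ whose density is even in each coordinate and gives \EDP, and let $Z_L$ be Laplace noise. Then
\[
 I(X;X+Z)\;\le\;I(X;X+Z_L)
\]
for \emph{every} bounded random vector $X$ independent of the noise. This is a Bayesian form of the entropy minimality proved by Wang et al.\ \cite{Wang}.

\subsection{The best approximately universal mechanism}
Let $\opt(O)$ be the infimum of $\Loss(O,K)$ over all $\eps'$-\textit{DP} mechanisms on $\A^n$. The benchmark budget $\eps'$ may equal $\eps$ or differ from it.

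\begin{corollary}\label{c-regret}
Let $\mathcal F$ be any family of supermodular observers closed under placements. Let $r(a,b)$ be continuous and non-decreasing in $a$. Among all \EDP\ mechanisms $K$ on $\A^n$, the mechanism $L$ minimises
\[
 \sup_{O\in\mathcal F}\;r\big(\Loss(O,K),\,\opt(O)\big)\,.
\]
\end{corollary}
\begin{IEEEproof}
Placements are isometries, so $\opt(\gamma O)=\opt(O)$. By \Thm{t-main}(ii), the supremum over the placements of any one $O$ is already at least $r(\Loss(O,L),\opt(O))$.
\end{IEEEproof}

The choices $r=a-b$ and, for positive $b$, $r=a/b$ give minimax regret and the best competitive ratio. No symmetry is required of $K$.

\subsection{Two further consequences}
The theorem also limits what an adversary can learn. For the R\'enyi divergence $D_q$, the privacy condition gives a bound in terms of $\ell_1$ distance. Symmetry improves this to Euclidean distance.

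\begin{corollary}
If $K$ is symmetric and \EDP, then for all $q>1$ and all $x,x'$
\[
 D_q\big(K(x)\,\|\,K(x')\big)\;\le\;\tfrac12\,q\,\eps^2\,\|x-x'\|_2^2\,.
\]
\end{corollary}
\begin{IEEEproof}
The function $U(h)=-h(x)^qh(x')^{1-q}$ is smooth, concave and homogeneous. By \Sec{s-examples} it comes from a supermodular observer on $\{x,x'\}$. So by \Thm{t-main}(iii) the divergence is at most that of $L$, which is a sum over the coordinates. Bun and Steinke \cite{BS} show that two distributions whose likelihood ratio lies in $[e^{-a},e^{a}]$ have $D_q\le qa^2/2$. Apply this in coordinate $i$ with $a=\eps|x_i-x'_i|$.
\end{IEEEproof}

For databases of $n$ bits there is a version with no boundary term. Let $\mathit{RR}$ be randomised response, which outputs $c\in\{0,1\}^n$ with probability $\alpha^{\|c-x\|}/(1{+}\alpha)^n$, where $\alpha=e^{-\eps}$.

\begin{theorem}
Let $K$ be \EDP\ on $\{0,1\}^n$, and let $O$ be a supermodular observer there. If $\gamma(x)=t\oplus x$ with $t$ uniform in $\{0,1\}^n$, then $\E_\gamma\,\Loss(\gamma O,K)\ge\Loss(O,\mathit{RR})$.
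\end{theorem}
\begin{IEEEproof}
Fix $y$ and put $g(a,c)(x)=k(a,y)\alpha^{\|c-x\|}$ for $a,c\in\{0,1\}^n$. Applying \Lem{l-square} to each pair $(a_i,c_i)$ in turn gives
\[
 \sum_tV\Big(\bigvee_cg(t\oplus c,c)\Big)\le(1+\alpha)^{-n}\sum_{a,c}V\big(g(a,c)\big)\,.
\]
The left side is at least $\sum_tV(k(t\oplus\cdot\,,y))$, and the right side equals $\Gain(O,\mathit{RR})\sum_ak(a,y)$. Integrate over $y$ and divide by $2^n$.
\end{IEEEproof}

\section{Supermodularity cannot be dropped}\label{s-converse}
In this section we scale the inputs so that $\eps=1$.

\subsection{A symmetric competitor}
Let $M$ be the mechanism on $\R^2$ that, on input $(u,v)$, draws a uniform sign $s$ and a Laplace variable $Z$ and outputs $(s,\;u+sv+Z)$. It is $1$-\textit{DP}. It is also symmetric, because a placement of its input merely relabels its outputs.

Consider secrets labelled $1,\dots,N$ with prior weights $\delta_j$ and a bounded loss $\ell(w,j)$, and put
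\[
 \hat U(\delta):=\inf_w\sum_j\ell(w,j)\,\delta_j\,.
\]
Locate secret $1$ at $(\tau,0)$, secret $2$ at $(0,\tau)$ and all others at the origin, where $\tau>0$. We use the output distribution at the origin as the reference measure. The expected loss is then $\E\,\Phi(\Lambda_1,\Lambda_2)$, where $\Lambda_1,\Lambda_2$ are the log-likelihood ratios of the two displaced secrets and
\[
 \Phi(a,b):=\hat U(\delta_1e^a,\delta_2e^b,\delta_3,\dots,\delta_N)\,.
\]
Write $\Lambda(z)=|z|-|z-\tau|\in[-\tau,\tau]$. Under $L$ the pair $(\Lambda_1,\Lambda_2)$ is $(\Lambda(Z),\Lambda(Z'))$ with $Z,Z'$ independent. Under $M$ it is $(\Lambda(Z),\Lambda(sZ))$.

\begin{lemma}\label{l-hoeff}
There is a bounded $\omega>0$ on $(-\tau,\tau)^2$ such that, for every $C^2$ function $\Phi$,
\[
 \E_M\Phi-\E_L\Phi=\iint_{(-\tau,\tau)^2}\partial_1\partial_2\Phi(a,b)\,\omega(a,b)\dd a\dd b\,.
\]
\end{lemma}
\begin{IEEEproof}
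We use Hoeffding's identity (see \cite{Lehmann}). Up to terms that depend on only one argument, $\Phi(\Lambda_1,\Lambda_2)$ is the integral of $\partial_1\partial_2\Phi(a,b)$ over $-\tau<a<\Lambda_1$ and $-\tau<b<\Lambda_2$. The marginals under $M$ and $L$ agree, so the formula holds with $\omega$ the difference of the two values of $\Pr(\Lambda_1>a,\Lambda_2>b)$.

The event $\Lambda(Z)>a$ is $Z>(a{+}\tau)/2$, which has probability $p_a\in(0,\frac12)$. Under $M$ both events can occur only if $s=1$. Hence $\omega(a,b)=\frac12\min(p_a,p_b)-p_ap_b>0$.
\end{IEEEproof}

\subsection{The exact class of losses}
\begin{theorem}\label{t-converse}
For a bounded loss on $N$ labelled secrets, the following are equivalent.
\begin{enumerate}[(i)]
\item $\hat U$ is supermodular on $(0,\infty)^N$.
\item For every $n$, every prior and every assignment of distinct points of $\R^n$ to the secrets, $L$ is optimal among symmetric \EDP\ mechanisms.
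\item The same holds for $n=2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By continuity (i) extends to the closed orthant, so it implies (ii) by \Thm{t-main}. Clearly (ii) implies (iii).

Assume (iii). Expected losses are continuous in the locations of the secrets, so we may let locations coincide. Thus $\E_M\Phi\ge\E_L\Phi$ for all $\tau>0$ and, by homogeneity, for all $\delta\in(0,\infty)^N$. Averaging over $\delta$ shows that this remains true when $\hat U$ is replaced by
\[
 \tilde U(\delta):=\int\hat U(\delta_1e^{\xi_1},\dots,\delta_Ne^{\xi_N})\,\chi(\xi)\dd\xi\,,
\]
where $\chi$ is a smooth, compactly supported probability density. The function $\tilde U$ is smooth. If $\partial_1\partial_2\tilde U(\delta)$ were negative at some $\delta$, then \Lem{l-hoeff} would give a contradiction for small $\tau$. The same applies to every pair of labels. So all mixed second derivatives of $\tilde U$ are non-negative, and $\tilde U$ is supermodular. Letting $\chi$ concentrate at $0$ gives (i).
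\end{IEEEproof}

The theorem concerns all arrangements of the secrets. For a particular arrangement $L$ can be optimal for further losses, as it is for the monotone losses on the line \cite{FMM}.

\subsection{Squared error}
Koufogiannis et al.\ \cite{KHP} show that on $\R^n$ Laplace noise has the least mean square among all \EDP\ additive noises. Unlike the result for entropy, this one does not extend to arbitrary priors, even against symmetric mechanisms.

\begin{theorem}\label{t-mse}
There are a prior on $\R^3$ and a symmetric \EDP\ mechanism whose Bayesian mean squared error is strictly smaller than that of $L$.
\end{theorem}
\begin{IEEEproof}
Let $\tau=1/10$, and take the uniform prior on $x_1=(\tau,0,1)$, $x_2=(0,\tau,1)$ and $x_3=(0,0,0)$. Let $\ell(w,x)=\|w-x\|_2^2$ for $w\in[0,1]^3$. The competitor applies $M$ to the first two coordinates and adds independent Laplace noise to the third.

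In both mechanisms, condition on the output for the third coordinate. We are then in the situation of \Lem{l-hoeff}, with $\delta=(\lambda,\lambda,1)/3$ for some $\lambda\in[e^{-1},e]$. For general weights $\delta$, write $p_j=\delta_j/\sum_i\delta_i$ and $\bar x=\sum_jp_jx_j$. Then $\hat U(\delta)=\sum_j\delta_j\|x_j-\bar x\|_2^2$, and
\[
 \partial_1\partial_2\hat U=-2\,\langle x_1-\bar x,\;x_2-\bar x\rangle\Big/\sum_i\delta_i\,.
\]
The inner product equals
\[
 p_3^2-\tau^2\big(p_1(1{-}p_1)+p_2(1{-}p_2)\big)\;\ge\;p_3^2-1/200\,.
\]
Throughout the region of integration $p_3\ge1/(1+2e^{1.1})>1/8$, so it is positive. Hence $\partial_1\partial_2\Phi<0$ there, and $\E_M\Phi<\E_L\Phi$ for every $\lambda$.
\end{IEEEproof}

\section{Other norms, and the planar Laplace}\label{s-norms}
Now let $\|\cdot\|$ be any norm on $\R^n$, with privacy, columns and supermodularity defined from it. Let $L$ add noise of density proportional to $e^{-\eps\|z\|}$. This is the $K$-norm mechanism \cite{HT}, and in the Euclidean plane it is the planar Laplace mechanism of geo-indistinguishability \cite{Geo}.

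The merging argument is specific to $\ell_1$. A different argument covers all supermodular observers for every norm, but against a smaller class of competitors.

\begin{theorem}\label{t-radial}
Let $K$ add noise whose density $f(z)=\varphi(\|z\|)$ is a column, with $\varphi$ non-increasing. Then $\Loss(O,L)\le\Loss(O,K)$ for every supermodular observer $O$.
\end{theorem}
\begin{IEEEproof}
Absorb $\eps$ into the norm, so that $\eps=1$.

\emph{Pixelating the observer.} Choose an $\eta$-net $x_1,\dots,x_N$ of $\XX$. For $\delta\in(0,\infty)^N$ let $H(\delta)$ be the column $\bigvee_j\delta_je^{-\|\cdot-x_j\|}$. Since $H(\delta\vee\delta')=H(\delta)\vee H(\delta')$ and $H(\delta\wedge\delta')\le H(\delta)\wedge H(\delta')$, the function $V\circ H$ is monotone, homogeneous and submodular. So is the smooth function
\[
 W(\delta):=\int V\big(H(\delta_1e^{-\xi_1},\dots,\delta_Ne^{-\xi_N})\big)\chi(\xi)\dd\xi\,,
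\]
where $\chi$ is a smooth probability density supported in $[0,\eta]^N$. For a non-zero column $h$ we have $e^{-2\eta}h\le H(h(x_1),\dots,h(x_N))\le h$, and hence
\[
 e^{-3\eta}V(h)\le W\big(h(x_1),\dots,h(x_N)\big)\le V(h)\,.
\]
As $\eta$ is arbitrary, it is enough to prove $J(f)\le J(L)$, where
\[
 J(f):=\int W\big(f(y-x_1),\dots,f(y-x_N)\big)\dd y\,.
\]

\emph{Slicing the noise into balls.} Each partial derivative $W_i$ is non-negative, homogeneous of degree $0$, and non-increasing in $\delta_j$ for $j\ne i$. Differentiating $\lambda\mapsto W(\delta\wedge\lambda)$ gives
\begin{equation}\label{e-slice}
 W(\delta)=\sum_i\int_0^{\delta_i}W_i\big((\delta/\lambda)\wedge1\big)\dd\lambda\,.
\end{equation}
Let $\mathcal B$ be the open unit ball. For $0<\lambda<\varphi(0)$ the set $\{f>\lambda\}$ is a ball $\rho\mathcal B$, whose radius $\rho=\rho(\lambda)$ satisfies $\varphi(\rho)=\lambda$. Because $f$ is a column and $\varphi$ is non-increasing,
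\begin{equation}\label{e-ball}
 (f(z)/\lambda)\wedge1\;\ge\;e^{-(\|z\|-\rho)_+}\,.
\end{equation}
Equality holds inside the ball, and for $f=L$ it holds everywhere.

Put $\delta_j=f(y-x_j)$ in \eqref{e-slice} and integrate over $y$. In the $i$th term $y$ ranges over $x_i+\rho\mathcal B$, so we substitute $y=x_i+\rho b$. By \eqref{e-ball},
\begin{equation}\label{e-J}
 J(f)\;\le\;\int_0^{\varphi(0)}\psi\big(\rho(\lambda)\big)\vol\big(\rho(\lambda)\mathcal B\big)\dd\lambda\,,
\end{equation}
with equality for $f=L$. Here, with $b$ uniform in $\mathcal B$,
\[
 \psi(\rho):=\sum_i\E_b\,W_i\Big(\big(e^{-(\|\rho b+x_i-x_j\|-\rho)_+}\big)_{j}\Big)\,.
\]
The function $\psi$ is bounded and does not depend on $f$. For $\|b\|\le1$ the quantity $\|\rho b+x_i-x_j\|-\rho$ is non-increasing in $\rho$. So the $i$th argument of $W_i$ is always $1$ and the others are non-decreasing in $\rho$. Therefore $\psi$ is non-increasing.

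\emph{Comparing the radii.} The measure $\vol(\rho(\lambda)\mathcal B)\dd\lambda$ has total mass $\int f=1$. Thus the right side of \eqref{e-J} is $\E\,\psi(R_f)$ for a random radius $R_f$ with
\[
 \Pr(R_f\le r)=\!\int\!(f-\varphi(r))_+\,,\;\;
 \Pr(R_f>r)=\!\int\! f\wedge\varphi(r)\,.
\]
Fix $r>0$, and let $\beta$ be the value of $f/L$ on the sphere of radius $r$. As $f$ is a column, $f\le\beta L$ inside that sphere and $f\ge\beta L$ outside it. Hence
\begin{align*}
 \Pr(R_f\le r)&\le\beta\Pr(R_L\le r)\,,\\
 \Pr(R_f>r)&\ge\beta\Pr(R_L>r)\,.
\end{align*}
Using the first if $\beta\le1$ and the second otherwise, we find $\Pr(R_f\le r)\le\Pr(R_L\le r)$. Since $\psi$ is non-increasing, $J(f)\le\E\,\psi(R_f)\le\E\,\psi(R_L)=J(L)$.
\end{IEEEproof}

\section{Related work}\label{s-related}
Universal optimality was introduced by Ghosh et al.\ \cite{GRS}. It was extended to minimax observers by Gupte and Sundararajan \cite{GS}, and to a real interval by Fernandes et al.\ \cite{FMM}. From the last of these we take the question, the continuous model and the use of pixelation. Fernandes et al.\ \cite{FMPD} later studied universal optimality for general metrics. Brenner and Nissim \cite{BN} proved that it is impossible whenever the graph of adjacent query results contains a cycle. Our results are consistent with theirs: by \Sec{s-tailor} the least worst-case regret in \Cor{c-regret} can be positive.

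In higher dimensions, Laplace noise is known to minimise entropy \cite{Wang} and mean square \cite{KHP}. ElSalamouny and Gambs \cite{EG} show that planar Laplace noise minimises the expectation of every increasing function of its length, and Awan and Slavkovi\'c \cite{AS} compare $K$-norm mechanisms with one another. These criteria concern the noise alone, with no prior and no remapping. With a prior, optimal mechanisms for Bayes risk are known for uniform priors on suitably symmetric graphs \cite{Alvim} and for certain regions of priors \cite{ECP}. Padakandla et al.\ \cite{PKS} obtain optimal histogram mechanisms asymptotically in the size of the database. \Thm{t-main} applies to arbitrary bounded priors, at the price of averaging over placements.

Am\'erico et al.\ \cite{AMK} use supermodularity to order channels, through an operation that replaces two columns by their maximum and minimum. \Lem{l-square} applies that operation to the diagonals of a square. Comparing diagonals with sides and then inducting on the dimension is reminiscent of Enflo's inequality \cite{Enflo}. Judging an algorithm on each instance up to a group of symmetries is familiar from instance optimality \cite{ABC}. The rescaling of balls about their own centres in \Thm{t-radial} is in the spirit of Kneser's work on parallel sets \cite{Kneser}.

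\section{Conclusion}
For supermodular losses, the optimality of the Laplace and Geometric mechanisms survives the loss of a linear order. In every dimension they can be improved upon only by favouring some placements of a prior over others. They are therefore optimal among symmetric mechanisms, and have the least worst-case regret among all mechanisms.

The result has two limits. First, it does not cover all losses that are monotone in distance, and \Thm{t-mse} shows that it cannot. Second, for norms other than $\ell_1$ we have compared $L$ only with radially non-increasing noise. We do not know whether, for the Euclidean norm, $L$ is optimal against all mechanisms on average over translations and rotations.

\end{document}
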